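\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand*{\wx}{\widehat x}
\newcommand*{\wu}{\widehat u}
\newcommand*{\wG}{\widehat G}
\newcommand*{\ep}{\varepsilon}
\newcommand*{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Rates of local controllability]{Beyond the square-root estimate:\\
rates of local controllability of abnormal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
{\sc Abstract}
\end{center}
\medskip

Under the second-order condition of Avakov and Magaril-Il'yaev, the trajectories within
distance $\ep$ of an abnormal one fill a ball of end-point data of radius at least
$c\ep^2$. We ask how large this ball really is. For a bounded control set we estimate its
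radius from both sides, up to constants and $O(\ep^2)$, by the values of two dual
problems. For affine systems, such as control-affine systems with independent control
fields, one problem serves on both sides. This gives a necessary and sufficient condition
for their controllability with any H\"older exponent in $(1/2,1]$. For analytic affine
systems satisfying the second-order condition the radius is a rational power of~$\ep$, up
to a logarithm. Without affinity it can be an irrational power, even for polynomial
systems.

Bibliography: 17 titles.

\section*{Introduction}

Fix an admissible trajectory $\wx(\cdot)$ of a control system with end-point constraints.
Let $\rho(\ep)$ be the radius of the largest ball about the origin of right-hand sides $y$
of these constraints that can be met by trajectories $x_y(\cdot)$ within uniform distance
$\ep$ of $\wx(\cdot)$. Avakov and Magaril-Il'yaev \cite{AM} found a second-order condition
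under which one can achieve $\|x_y-\wx\|\le c_0|y|^{1/2}$, that is, $\rho(\ep)\ge c\ep^2$.
For a twice differentiable mapping at a critical point such a square root cannot be
improved. Here, however, only the trajectory is localized, and the control is free to
oscillate. What, then, is the true order of~$\rho$?

Suppose that the control set is bounded and the data are twice continuously differentiable
in the phase variable. We define two functions $\Omega_1\le\Omega_0$ by minimization over
Lagrange multipliers and quadratic verification functions, and prove that
$$
c\,\Omega_1(c\ep)-C\ep^2\le\rho(\ep)\le C\,\Omega_0(\ep)+C\ep^2 .
$$
If the system is affine along $\wx(\cdot)$ (Definition~\ref{d2}), then $\Omega_1$ can be
replaced by $\Omega_0$. For such systems this answers the question in the whole range
above $\ep^2$. The reference control is only measurable, the control set need not be open
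or convex, and the order of abnormality is arbitrary. For other systems the two bounds may
differ, and an example shows that neither of them need be exact.

In \S\,1 we treat an abstract bilinear system. The main tool is an oscillation theorem,
which turns a solution of the second-moment equations into a single path, with constants
that do not depend on how degenerate or irregular the available velocities are. In \S\,2
we prove the estimates above, derive conditions for controllability and for a strong
minimum, and discuss earlier work. In \S\,3 we show that, for analytic data, the bounds are
rational powers of $\ep$ up to a logarithm. We then give two families of polynomial systems
satisfying the condition of~\cite{AM}. The first is affine and realizes
$\ep^2\ln(1/\ep)$ and every $\ep^\gamma$ with rational $\gamma\in(1,2]$. The second is not
affine and realizes every $\ep^\gamma$ with real $\gamma\in(5/3,2)$.

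\section{Abstract bilinear system}

Let $I=[t_0,t_1]$ and let $U$ be a bounded subset of a finite-dimensional space. A
\emph{control} is a measurable mapping $u\colon I\to U$. The Euclidean norm of vectors and
matrices is written $|\cdot|$, and the uniform norm on $I$ is written $\|\cdot\|$.
Covectors are rows. For a function $b$ of bounded variation we put
$\|b\|_V=|b(t_1)|+\operatorname{Var}b$, so that $\|b\|\le\|b\|_V$. The letters $c$ and $C$
stand for positive constants independent of~$\ep$. Given $m=m_1+m_2\ge1$, we set
$$
N=\R^{m_1}_+\times\{0\}\subset\R^m,\qquad
\Lambda=\{\,\lambda=(\lambda_1,\lambda_2)\in(\R^m)^* : |\lambda|=1,\ \lambda_1\ge0\,\}.
$$

{\bf Basic Assumptions}:
\begin{itemize}
\item[1)] The mapping $w\colon I\times U\to\R^d$ is bounded, measurable in $t$ and
continuous in $u$, and $w(t,\wu(t))\equiv0$ for some control $\wu$.
\item[2)] The mappings $D\colon\R^n\to\R^m$ and $L(t)\colon\R^d\to\R^m$ are linear,
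$B(t)\colon\R^d\times\R^d\to\R^m$ is bilinear, and $L$, $B$ are Lipschitz in $t\in I$.
\end{itemize}

Write $Jv(t)=\int_{t_0}^tv(\tau)\,d\tau$ and $w_u(t)=w(t,u(t))$. For
$v,v'\in L_\infty(I,\R^d)$ put
$$
\ell(v)=\int_I Lv\,dt,\qquad \Gamma(v,v')=\int_I B[Jv,v']\,dt .
$$
The abstract system assigns to $\xi\in\R^n$ and a control $u$ the vector
$$
Y(\xi,u)=D\xi+\ell(w_u)+\Gamma(w_u,w_u).
$$

A \emph{corrector} is a pair $(b,S)$ of functions of bounded variation on $I$, where
$b(t)\in(\R^d)^*$ and $S(t)$ is a symmetric $d\times d$ matrix. For $\ep>0$ we define
\begin{multline}\label{Om}
\Omega(\ep)=\inf\Bigl\{\ep|\lambda D|+\ep\|b\|_V+\ep^2\|S\|_V\\
+\int_I\sup_{u\in U,\ |\zeta|\le\ep}
\bigl(bw+w^TS\zeta-\lambda Lw-\lambda B[\zeta,w]\bigr)\,dt\Bigr\},
\end{multline}
where $w=w(t,u)$ and the infimum is over all $\lambda\in\Lambda$ and all correctors. By
assumption~1), the integrand is measurable and nonnegative.

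\begin{theorem}\label{T1}
Under the Basic Assumptions there is a constant $C$ with the following property. For each
$\ep>0$ there is a continuous mapping $s\mapsto(\xi_s,u_s,r_s)$ of the closed unit ball of
$\R^m$ into $\R^n\times L_1\times N$ such that all the $u_s$ are controls and
$$
|\xi_s|\le\ep,\qquad \|Jw_{u_s}\|\le C\ep,\qquad
\Bigl|Y(\xi_s,u_s)+r_s-\frac{\Omega(\ep)}{8m}\,s\Bigr|\le C\ep^2 .
$$
\end{theorem}

The proof rests on a duality statement, a standard approximation statement and the
oscillation theorem.

An \emph{$\ep$-tuple} is a finite family $\mu=(\alpha_i,u_i,\zeta_i)$, where the numbers
$\alpha_i\ge0$ sum to one, the $u_i$ are controls, and the $\zeta_i\colon I\to\R^d$ are
measurable with $|\zeta_i(t)|\le\ep$. We put
\begin{gather*}
v_\mu=\sum_i\alpha_iw_{u_i},\qquad a_\mu=\sum_i\alpha_i\int_IB[\zeta_i,w_{u_i}]\,dt,\\
M_\mu=J\sum_i\alpha_i\bigl(w_{u_i}\zeta_i^T+\zeta_iw_{u_i}^T\bigr).
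\end{gather*}
The tuple is \emph{balanced} if $\|Jv_\mu\|\le\ep$ and $\|M_\mu\|\le2\ep^2$. One should
think of $\zeta_i$ as the mean position of a path at the moments when it uses the
control~$u_i$. The two inequalities then say that its first and second moments do not
drift.

\begin{proposition}\label{P1}
Every $y\in\R^m$ with $|y|<\Omega(\ep)$ has the form $D\xi+\ell(v_\mu)+a_\mu+r$, where
$|\xi|\le\ep$, $r\in N$ and $\mu$ is a balanced $\ep$-tuple.
\end{proposition}

\begin{proof}
Tuples can be merged with weights, and $v_\mu$, $a_\mu$, $M_\mu$ are affine under this
operation. Hence the vectors of the stated form make up a convex set, which contains~$N$.
Suppose that $y$ is not in this set. Separation gives $\lambda\in\Lambda$ with
\begin{equation}\label{sep}
\ep|\lambda D|+\varkappa\le-\lambda y\le|y|,
\end{equation}
where $\varkappa$ is the supremum of $-\lambda(\ell(v_\mu)+a_\mu)$ over the balanced
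tuples.

Now let $\mu$ range over all $\ep$-tuples. The triples
$(-\lambda(\ell(v_\mu)+a_\mu),\,Jv_\mu,\,M_\mu/2)$ form a convex set containing the origin
in the product of $\R$, $C(I,\R^d)$ and the space of continuous symmetric matrix functions.
This set does not meet the open convex set
$\{(\tau,z,M):\tau>\varkappa,\ \|z\|<\ep,\ \|M\|<\ep^2\}$. By the separation theorem and
Riesz's theorem there are a number $\nu_0\ge0$, a covector measure $\nu_1$ and a symmetric
matrix measure $\nu_2$, not all zero, such that
\begin{multline*}
-\nu_0\lambda(\ell(v_\mu)+a_\mu)+\langle\nu_1,Jv_\mu\rangle
+\tfrac12\langle\nu_2,M_\mu\rangle\\
\le\nu_0\varkappa-\ep|\nu_1|(I)-\ep^2|\nu_2|(I)
\end{multline*}
for all $\mu$. The left-hand side takes the value $0$, so $\nu_0\ne0$, and we may assume
that $\nu_0=1$.

Put $b(t)=\nu_1([t,t_1])$ and $S(t)=\nu_2([t,t_1])$. For a one-element tuple
$(1,u,\zeta)$, Fubini's theorem gives
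$$
\ep\|b\|_V+\ep^2\|S\|_V+
\int_I\bigl(bw_u+w_u^TS\zeta-\lambda Lw_u-\lambda B[\zeta,w_u]\bigr)\,dt\le\varkappa .
$$
The supremum over $(u,\zeta)$ can be moved under the integral sign: take a dense sequence
in $U\times\{|\zeta|\le\ep\}$, choose at each $t$ the best of its first $k$ terms, and let
$k\to\infty$. Together with \eqref{sep} this gives $\Omega(\ep)\le|y|$, a contradiction.
\end{proof}

The next statement is a form of the chattering lemma \cite{G}.

\begin{proposition}\label{P2}
Let $u_1,\dots,u_k$ be controls. Let the functions $\omega_i(s,\cdot)\ge0$ depend
continuously in $L_1$ on a parameter $s$, with $\sum_i\omega_i\le1$, and put
$v_s=\sum_i\omega_i(s,\cdot)w_{u_i}$. For each $\delta>0$ there are controls $u_s$,
depending continuously in $L_1$ on $s$, such that for all $s$
$$
\|J(w_{u_s}-v_s)\|+|\ell(w_{u_s})-\ell(v_s)|
+|\Gamma(w_{u_s},w_{u_s})-\Gamma(v_s,v_s)|\le\delta .
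$$
\end{proposition}

\begin{proof}
Divide $I$ into equal cells. In a cell $I'$ use $u_1,\dots,u_k$ on consecutive intervals of
lengths $\int_{I'}\omega_i\,dt$, and use $\wu$ on the rest. This defines a continuous
family~$u_s$. Let $\chi_i$ be the indicator of the set assigned to $u_i$. Then
$|\chi_i-\omega_i|\le1$, and $\chi_i-\omega_i$ has mean zero on each cell. Hence
$\|J((\chi_i-\omega_i)\psi)\|\to0$ uniformly in $s$ as the cells shrink, first for
continuous $\psi$ and then for all $\psi\in L_1$. So $\|Je_s\|\to0$ uniformly, where
$e_s=w_{u_s}-v_s$. The other two differences are $\ell(e_s)$ and
$\Gamma(e_s,w_{u_s})+\Gamma(v_s,e_s)$. They are $O(\|Je_s\|)$ by integration by parts,
since $L$ and $B[Jv_s,\cdot]$ are uniformly Lipschitz in~$t$.
\end{proof}

We turn to the oscillation theorem. It uses the Hobby--Rice theorem \cite{HR}: any $q$
integrable real functions on $I$ are orthogonal to some step function with values $\pm1$
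and at most $q$ changes of sign. Note that, for fixed $v'$, the mappings
$v\mapsto\Gamma(v,v')+\Gamma(v',v)$ and $v\mapsto\ell(v)$ have the form
$v\mapsto\int_I\Psi v\,dt$ with a bounded $m\times d$ matrix function~$\Psi$.

\begin{theorem}\label{T2}
Let $q\in\mathbb N$ and $0<\eta\le1$. There is a constant $C$, depending only on $q$,
$\eta$, $d$, $m$, $I$ and $B$, with the following property. Let $\ep>0$, let $\Psi$ be an
integrable $q\times d$ matrix function, and let finitely many
$w_i,\zeta_i\in L_\infty(I,\R^d)$ satisfy
\begin{equation}\label{bal}
|\zeta_i(t)|\le\ep,\qquad \Bigl\|J\sum_i(w_i\zeta_i^T+\zeta_iw_i^T)\Bigr\|\le2\ep^2 .
\end{equation}
Then there are measurable $\theta_i\colon I\to[-\eta,\eta]$ such that $v=\sum_i\theta_iw_i$
satisfies
$$
\|Jv\|\le C\ep,\qquad\int_I\Psi v\,dt=0,\qquad
\Bigl|\Gamma(v,v)-\sum_i\int_IB[\zeta_i,w_i]\,dt\Bigr|\le C\ep^2 .
$$
\end{theorem}

\begin{proof}
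Let $R=2d/\eta\ge2$ and
$$
\Sigma=R^2\ep^2\,\mathrm{Id}+J\sum_i(w_i\zeta_i^T+\zeta_iw_i^T).
$$
By \eqref{bal}, the eigenvalues of $\Sigma(t)$ lie between $R^2\ep^2/2$ and $2R^2\ep^2$.
Put $A=\sum_iw_i\zeta_i^T\Sigma^{-1}$ and solve the linear matrix equation
$$
\dot Z=AZ,\qquad Z(t_0)=R\ep\,\mathrm{Id}.
$$
Both $ZZ^T$ and $\Sigma$ satisfy $\dot X=AX+XA^T$, with the same initial value. Hence
$ZZ^T=\Sigma$. It follows that the operator norms of $Z$ and $\Sigma^{-1}Z$ are at most
$2R\ep$ and $2/(R\ep)$, respectively.

Let $z^1,\dots,z^d$ be the columns of $Z$, and put $\theta_i^j=\zeta_i^T\Sigma^{-1}z^j$.
Then
$$
\|z^j\|\le2R\ep,\quad |\theta_i^j|\le\frac\eta d,\quad \dot z^j=\sum_i\theta_i^jw_i,\quad
\sum_j\theta_i^jz^j=ZZ^T\Sigma^{-1}\zeta_i=\zeta_i .
$$
Consequently, almost everywhere,
\begin{equation}\label{area}
\sum_jB[z^j,\dot z^j]=\sum_iB[\zeta_i,w_i].
\end{equation}

It remains to merge these $d$ paths into one. By the Hobby--Rice theorem we can choose
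successively step functions $\sigma_1,\dots,\sigma_d$ with values $\pm1$ so that the
functions $v^j=\sigma_j\dot z^j$ satisfy
$$
\int_I\Psi v^j\,dt=0,\qquad \Gamma(v^j,v^l)+\Gamma(v^l,v^j)=0\quad(l<j).
$$
Each $\sigma_j$ has at most $q+md$ intervals of constancy. Therefore
$\|Jv^j\|\le2(q+md)\|z^j\|\le C\ep$. On such an interval $I'$ we have
$Jv^j=\sigma_jz^j+e$ with a constant vector $e$, $|e|\le C\ep$, and so
$$
\int_{I'}B[Jv^j,v^j]\,dt=\int_{I'}B[z^j,\dot z^j]\,dt+\sigma_j\int_{I'}B[e,\dot z^j]\,dt .
$$
Integration by parts bounds the last integral by $C|e|\,\|z^j\|\le C\ep^2$. Now put
$\theta_i=\sum_j\sigma_j\theta_i^j$, so that $v=\sum_jv^j$. Then
$\Gamma(v,v)=\sum_j\Gamma(v^j,v^j)$, and \eqref{area} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
If $\Omega(\ep)=0$, take $(\xi_s,u_s,r_s)=(0,\wu,0)$. Otherwise let $e_1,\dots,e_m$ be the
standard basis of $\R^m$, and for $1\le j\le m$ put
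$$
y^j=-y^{m+j}=\tfrac12\Omega(\ep)e_j,\qquad
\beta_j(s)=\frac{2+s_j}{8m},\qquad\beta_{m+j}(s)=\frac{2-s_j}{8m}.
$$
From now on $j$ and $l$ range from $1$ to $2m$. For $|s|\le1$ we have
\begin{equation}\label{beta}
\beta_j\ge\frac1{8m},\qquad\sum_j\beta_j=\frac12,\qquad
\sum_j\beta_jy^j=\frac{\Omega(\ep)}{8m}\,s .
\end{equation}
By Proposition~\ref{P1}, $y^j=D\xi^j+\ell(v^j)+a^j+r^j$, where $v^j=v_{\mu_j}$ and
$a^j=a_{\mu_j}$ for a balanced tuple $\mu_j=(\alpha_{ji},u_{ji},\zeta_{ji})$. Put
$w_{ji}=\alpha_{ji}w_{u_{ji}}$, $z^j=Jv^j$ and $\bar v_s=\sum_j\beta_jv^j$. Then
\begin{equation}\label{def}
\sum_j\beta_ja^j-\Gamma(\bar v_s,\bar v_s)=\sum_j\beta_ja^j+\sum_{j,l}\beta_j\beta_la^{jl},
\end{equation}
where $a^{jl}=-\frac12(\Gamma(v^j,v^l)+\Gamma(v^l,v^j))$.

Each of the vectors $a^j$ and $a^{jl}$ can be written as
$\sum_{j',i}\int_IB[\zeta'_{j'i},w_{j'i}]\,dt$ for a family $\zeta'$
satisfying~\eqref{bal}. For $a^j$ take $\zeta'_{j'i}=\zeta_{ji}$ if $j'=j$, and zero
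otherwise. For $a^{jl}$ take $\zeta'_{j'i}=-\frac12(\delta_{j'j}z^l+\delta_{j'l}z^j)$. In
the second case the matrix in \eqref{bal} is $-\frac12(z^j(z^l)^T+z^l(z^j)^T)$, whose norm
is at most~$\ep^2$.

Write the right-hand side of \eqref{def} as $\sum_{k=1}^K\tau_k(s)\tilde a^k$. Here
$K=2m+4m^2$, the $\tilde a^k$ are the vectors just listed, and the $\tau_k$ are continuous
with values in $(0,1]$. Apply Theorem~\ref{T2} successively for $k=1,\dots,K$, with
$\eta=1/(8mK)$ and $q=m(2m+K)$. We obtain functions
$\tilde v^k=\sum_{j,i}\theta^k_{ji}w_{ji}$, independent of~$s$, such that
\begin{gather*}
|\theta^k_{ji}|\le\eta,\quad\|J\tilde v^k\|\le C\ep,\quad
|\Gamma(\tilde v^k,\tilde v^k)-\tilde a^k|\le C\ep^2,\quad\ell(\tilde v^k)=0,\\
\Gamma(\tilde v^k,v')+\Gamma(v',\tilde v^k)=0\quad\text{for }
v'\in\{v^1,\dots,v^{2m},\tilde v^1,\dots,\tilde v^{k-1}\}.
\end{gather*}
Put $v_s=\bar v_s+\sum_k\sqrt{\tau_k(s)}\,\tilde v^k$. Then $\|Jv_s\|\le C\ep$ and,
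by~\eqref{def},
$$
\Bigl|\ell(v_s)+\Gamma(v_s,v_s)-\sum_j\beta_j(\ell(v^j)+a^j)\Bigr|\le C\ep^2 .
$$
Moreover, $v_s=\sum_{j,i}\omega_{ji}w_{u_{ji}}$, where
$$
\omega_{ji}=\alpha_{ji}\Bigl(\beta_j+\sum_k\sqrt{\tau_k}\,\theta^k_{ji}\Bigr)
\in[0,2\alpha_{ji}\beta_j].
$$
These weights sum to at most one. Take $u_s$ from Proposition~\ref{P2} with
$\delta=\min(\ep,\ep^2)$, and put $\xi_s=\sum_j\beta_j\xi^j$ and $r_s=\sum_j\beta_jr^j$.
The required inequalities follow from~\eqref{beta}.
\end{proof}

\section{Application to the rate of local controllability}

Consider the system
\begin{multline}\label{sys}
\dot x=\varphi(t,x,u),\quad u(t)\in U,\quad t\in I,\\
f(x(t_0),x(t_1))\le0,\quad g(x(t_0),x(t_1))=0,
\end{multline}
where $x\in\R^n$ and $f$, $g$ take values in $\R^{m_1}$, $\R^{m_2}$. From now on we assume
that \emph{$U$ is bounded, $\varphi$, $\varphi_x$ and $\varphi_{xx}$ are continuous on
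$I\times\R^n\times\overline U$, and $G=(f,g)$ is of class $C^2$}. A \emph{process} is a
control together with a solution of the differential equation on~$I$.

Fix a process $(\wx,\wu)$ satisfying \eqref{sys}. Inactive inequalities play no role near
it, so we discard them and assume that $G(\wx(t_0),\wx(t_1))=0$ and $m=m_1+m_2\ge1$.

\begin{definition}\label{d1}
Let $\mathcal R(\ep)$ be the set of all $y=(y_1,y_2)\in\R^m$ for which some process
$(x_y,u_y)$ satisfies $\|x_y-\wx\|\le\ep$, $f(x_y(t_0),x_y(t_1))\le y_1$ and
$g(x_y(t_0),x_y(t_1))=y_2$. The \emph{radius of controllability} $\rho(\ep)$ is the
supremum of the numbers $r\ge0$ such that $\{|y|\le r\}\subset\mathcal R(\ep)$.
\end{definition}

Local controllability in the sense of \cite{AM} means that $\rho(\ep)>0$ for all $\ep>0$.
We say that the system is \emph{controllable with exponent $1/\gamma$} if for all small $y$
one can choose $x_y$ with $\|x_y-\wx\|\le C|y|^{1/\gamma}$. Equivalently,
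$\rho(\ep)\ge c\ep^\gamma$ for small~$\ep$.

A hat indicates evaluation along $(\wx,\wu)$, and $\wG_1$, $\wG_2$ are the partial
derivatives of $G$ in its two arguments. Put
$$
\Delta\varphi(t,u)=\varphi(t,\wx(t),u)-\widehat\varphi(t),\qquad
\Delta\varphi_x(t,u)=\varphi_x(t,\wx(t),u)-\widehat\varphi_x(t).
$$
Let the matrix $P$ solve $-\dot P=P\widehat\varphi_x$, $P(t_1)=\wG_2$, and set
$$
D=\wG_1+P(t_0),\qquad p_\lambda=-\lambda P .
$$
Thus $p_\lambda$ is the adjoint function, and $\lambda D=\lambda\wG_1-p_\lambda(t_0)$ is
the defect in the transversality condition at~$t_0$. The normalized multipliers of the
maximum principle form the set
$$
\Lambda_{\max}=\{\,\lambda\in\Lambda:\lambda D=0,\ \
\sup\nolimits_{u\in U}p_\lambda(t)\Delta\varphi(t,u)=0\ \text{a.e.}\,\}.
$$

In this notation Theorem~3 of \cite{AM} (arXiv version) reads as follows. Let $U$ be open,
let $\wu$ take values in a compact subset of $U$, and let $\varphi$ have a continuous
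second derivative $\varphi''$ in $(x,u)$. Then the system is controllable with exponent
$1/2$ under the following condition.
\begin{itemize}
\item[(Q)] There is a pair $q=(h,v)$, $v\in L_\infty$, such that
$\dot h=\widehat\varphi_xh+\widehat\varphi_uv$, the vector $\eta=(h(t_0),h(t_1))$ satisfies
$\widehat f'\eta\le0$ and $\widehat g'\eta=0$, and
$$
Q_\lambda[q]=\lambda\wG''[\eta,\eta]-\int_Ip_\lambda\widehat\varphi''[q,q]\,dt<0
\quad\text{for all }\lambda\in\Lambda_{\max}.
$$
\end{itemize}

\begin{definition}\label{d2}
System \eqref{sys} is \emph{affine along $\wx$} if
$\Delta\varphi_x(t,u)=\mathcal A(t)\Delta\varphi(t,u)$ for almost all $t$ and all $u\in U$,
where $\mathcal A(t)\colon\R^n\to\R^{n\times n}$ is linear and is Lipschitz in~$t$.
\end{definition}

This holds if $\varphi=\varphi_0(t,x)+\sum_k\psi_k(t,u)\varphi_k(t,x)$, where the fields
are of class $C^2$ and the vectors $\varphi_k(t,\wx(t))$, $k\ge1$, are linearly independent
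for each~$t$. Indeed, the increments of the $\psi_k$ are then recovered from
$\Delta\varphi$ by a Lipschitz left inverse. The continuous functions $\psi_k$ are
arbitrary.

Put $w^0=\Delta\varphi\in\R^n$ and $w^1=(\Delta\varphi,\Delta\varphi_x)\in\R^{n+n^2}$. In
both spaces $\pi$ denotes the projection onto the first $n$ coordinates. For $k=0,1$,
$\lambda\in\Lambda$ and a corrector $(b,S)$ of the corresponding dimension, let
\begin{multline}\label{F}
\mathcal F_k(\ep;\lambda,b,S)=\ep|\lambda D|+\ep\|b\|_V+\ep^2\|S\|_V\\
+\int_I\sup_{u\in U}\Bigl(p_\lambda\Delta\varphi+bw^k
+\ep\bigl|p_\lambda\Delta\varphi_x\pi+(w^k)^TS\bigr|\Bigr)\,dt,
\end{multline}
and let $\Omega_k(\ep)=\inf_{\lambda,b,S}\mathcal F_k$. These functions are nondecreasing
and involve no second derivatives. Padding a corrector with zeros shows that
$\Omega_1\le\Omega_0$. The choice $b=-p_\lambda$, $S=0$ shows that $\Omega_0(\ep)\le C\ep$.

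\begin{remark}\label{R1}
Suppose that $\ep_j\to0$ and $\mathcal F_k(\ep_j;\lambda^j,b_j,S_j)=o(\ep_j)$. The four
terms in \eqref{F} are nonnegative, so $\lambda^jD$, $\|b_j\|_V$ and $\ep_j\|S_j\|_V$ tend
to zero. Passing to the limit in the integral, we see that every limit point of
$\lambda^j$ lies in $\Lambda_{\max}$. In particular, $\Omega_1(\ep)\ge c\ep$ for small
$\ep$ if $\Lambda_{\max}=\emptyset$.
\end{remark}

The following theorem is our main result.

\begin{theorem}\label{T3}
Under the assumptions on $U$, $\varphi$ and $G$ made at the beginning of this section,
there are $c,C>0$ such that, for all small $\ep>0$,
\begin{equation}\label{main}
c\,\Omega_1(c\ep)-C\ep^2\le\rho(\ep)\le C\,\Omega_0(\ep)+C\ep^2 .
\end{equation}
If the system is affine along $\wx$, then \eqref{main} holds with $\Omega_0$ in place
of~$\Omega_1$.
\end{theorem}

\begin{proof}
Let $(x,u)$ be a process with $h=x-\wx$, $\|h\|\le1$. By Taylor's formula,
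$\dot h=\widehat\varphi_xh+\Delta\varphi+\Delta\varphi_xh+O(|h|^2)$, where the increments
are evaluated at $u(t)$. Differentiating $Ph$, we obtain, uniformly in the control,
\begin{equation}\label{exp}
G(x(t_0),x(t_1))=Dh(t_0)+\int_IP(\Delta\varphi+\Delta\varphi_xh)\,dt+O(\|h\|^2).
\end{equation}

\emph{Upper bound.} Let $\|h\|\le\ep$, and fix $\lambda\in\Lambda$ and a corrector $(b,S)$
of dimension~$n$. We have $\Delta\varphi=\dot h+O(\ep)$. Since $S$ is symmetric,
$2\dot h^TSh=\operatorname{tr}\bigl(S\frac d{dt}(hh^T)\bigr)$. Integration by parts
therefore gives
$$
\Bigl|\int_Ib\,\Delta\varphi\,dt\Bigr|\le C\ep\|b\|_V,\qquad
\Bigl|\int_I\Delta\varphi^TSh\,dt\Bigr|\le C\ep^2\|S\|_V .
$$
Multiply \eqref{exp} by $-\lambda$, and add and subtract these two integrals. This yields
$$
-\lambda G(x(t_0),x(t_1))\le C\mathcal F_0(\ep;\lambda,b,S)+C\ep^2 .
$$
As $\lambda_1\ge0$, the same bound holds for $-\lambda y$ whenever $y\in\mathcal R(\ep)$.
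Take $y=-r\lambda^T$ with $r$ as in Definition~\ref{d1}, and then pass to the infimum over
$(\lambda,b,S)$.

\emph{Lower bound.} Let $k=1$, or let $k=0$ and the system be affine. In both cases
$w=w^k$ satisfies $\Delta\varphi=\pi w$ and $\Delta\varphi_x=\mathcal A(t)w$, with a linear
$\mathcal A(t)$ that is Lipschitz in~$t$. Put
$$
L=P\pi,\qquad B[\zeta,w]=P(\mathcal Aw)\pi\zeta .
$$
The Basic Assumptions hold, and the function \eqref{Om} equals $\Omega_k$.

Take $(\xi_s,u_s,r_s)$ from Theorem~\ref{T1}. Let $x_s=\wx+h$ be the solution with control
$u_s$ and $h(t_0)=\xi_s$. As long as $|h|\le1$, the function $e=h-\pi Jw_{u_s}$ satisfies
$$
e(t_0)=\xi_s,\qquad|\dot e|=|\varphi(t,x_s,u_s)-\varphi(t,\wx,u_s)|\le C|h| .
$$
By Gronwall's inequality, for small $\ep$ the solution exists on $I$, with
$\|h\|\le C_1\ep$ and $|e|+|\dot e|\le C\ep$. Since $\|Jw_{u_s}\|\le C\ep$, integration by
parts gives $\int_IP(\mathcal Aw_{u_s})e\,dt=O(\ep^2)$. So \eqref{exp} becomes
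$$
G(x_s(t_0),x_s(t_1))=Y(\xi_s,u_s)+O(\ep^2).
$$

The mapping $\Phi(s)=G(x_s(t_0),x_s(t_1))+r_s$ is continuous, takes values in
$\mathcal R(C_1\ep)$, and satisfies $|\Phi(s)-\varkappa s|\le C_2\ep^2$, where
$\varkappa=\Omega_k(\ep)/(8m)$. If $|y|\le\varkappa-C_2\ep^2$, then
$s\mapsto s+(y-\Phi(s))/\varkappa$ maps the unit ball into itself. By Brouwer's theorem,
$y$ is a value of~$\Phi$. Hence $\rho(C_1\ep)\ge\varkappa-C_2\ep^2$, as required.
\end{proof}

\begin{corollary}[\bf The rate for affine systems]\label{S1}
Let system \eqref{sys} be affine along $\wx$.
\begin{itemize}
\item[(a)] For $1\le\gamma<2$, it is controllable with exponent $1/\gamma$ if and only if
$\liminf_{\ep\to0}\ep^{-\gamma}\Omega_0(\ep)>0$.
\item[(b)] One can choose $x_y$ for all small $y$ with $\|x_y-\wx\|=o(|y|^{1/2})$ if and
only if $\ep^{-2}\Omega_0(\ep)\to\infty$ as $\ep\to0$.
\item[(c)] If it is controllable with exponent $1/2$, for instance by the theorem
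of~\cite{AM}, then for small $\ep$
$$
c\,(\ep^2+\Omega_0(c\ep))\le\rho(\ep)\le C(\ep^2+\Omega_0(\ep)).
$$
\end{itemize}
\end{corollary}

\begin{proof}
The properties in (a) and (b) mean that $\liminf\ep^{-\gamma}\rho(\ep)>0$ and
$\ep^{-2}\rho(\ep)\to\infty$, respectively. Neither is affected by the terms $C\ep^2$
in~\eqref{main}. In (c) the term $-C\ep^2$ is absorbed by means of the inequality
$\rho(\ep)\ge c\ep^2$.
\end{proof}

The next corollary does not require affinity.

\begin{corollary}[\bf Controllability and strong minima]\label{S2}
If $\limsup_{\ep\to0}\ep^{-2}\Omega_1(\ep)=\infty$, then system \eqref{sys} is locally
controllable. If $(\wx,\wu)$ gives a strong minimum to $f_0(x(t_0),x(t_1))$, $f_0\in C^2$,
under the constraints \eqref{sys}, then $\Omega_1(\ep)=O(\ep^2)$ for the system with the
additional inequality $f_0-f_0(\wx(t_0),\wx(t_1))\le0$.
\end{corollary}

\begin{proof}
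In the first case the nondecreasing function $\rho$ is positive along a sequence tending to
zero. In the second, $\rho(\ep)=0$ for the extended system and all small~$\ep$.
\end{proof}

\medskip

We now compare these results with earlier work. Local controllability in the case
$\Lambda_{\max}=\emptyset$ is proved in \cite{AM0}; under our assumptions it is recovered
from Remark~\ref{R1} and Theorem~\ref{T3}. Further sufficient conditions, adapted to local
infima, are given in \cite{AM1} and~\cite{AM2}. Corollary~\ref{S1} differs from these
results and from \cite{AM} in giving conditions that are both necessary and sufficient for
a prescribed rate. Corollary~\ref{S2} can apply when all the forms $Q_\lambda$ vanish (see
Example~1). Our results do not contain the theorem of \cite{AM}: they leave
controllability undecided when $\Omega_0(\ep)=O(\ep^2)$.

The use of small fast loops is classical. It underlies the Goh condition \cite{Goh},
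\cite[Ch.~20]{AS}, and conditions expressed through cycles appear in Dmitruk's theory of
problems linear in the control~\cite{D}. For a control-affine system with independent
fields and open $U$, the equation $p_\lambda\Delta\varphi_x+\Delta\varphi^TS\equiv0$ has a
symmetric solution at a given $t$ exactly when the Goh condition holds there. Thus
\eqref{F} weighs the violation of this condition against the loss in the maximum condition.

Tr\'elat \cite{Tr} describes accessibility sets near an abnormal trajectory of a
single-input affine system under nondegeneracy assumptions. The cost of following a
non-admissible curve inside a thin tube is studied in \cite{RGM}, \cite{JP} and~\cite{MP},
and logarithmic factors appear there at Martinet points. Those papers assume that the
control fields are bracket generating, and they measure a cost rather than the set
$\mathcal R(\ep)$. Theorem~\ref{T3} needs no condition on brackets and no regularity
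of~$\wu$.

Balanced tuples are a version of the occupation measures of \cite{V} and \cite{LHPT} in
which only the moment equations of degree at most two are kept, approximately.
Proposition~\ref{P1} is the usual duality for such a relaxation. The feedback
$\zeta_i^T\Sigma^{-1}z$ is borrowed from covariance control~\cite{HS}. What we add is that,
for affine systems in a thin tube, this low-order relaxation already gives the radius of
controllability up to constants and $O(\ep^2)$. Since the upper bound in \eqref{main}
holds equally for the convex hull of $\mathcal R(\ep)$, passing to the convex hull does not
improve the rate for such systems, to the same accuracy.

\section{Analytic systems. Examples}

We say that the data are \emph{analytic} if $U$ is bounded and semialgebraic, $\varphi$ is
real-analytic near $I\times\R^n\times\overline U$, and $\wu$ is piecewise analytic. The
last condition means that $I$ is a finite union of closed intervals, on each of which $\wu$
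agrees almost everywhere with a function analytic near that interval.

\begin{theorem}\label{T4}
For analytic data there are rational numbers $\gamma_0,\gamma_1\in[1,2]$ such that, for
small $\ep$,
$$
c\ep^{\gamma_k}\le\ep^2+\Omega_k(\ep)\le C\ep^{\gamma_k}\ln(1/\ep),\qquad k=0,1 .
$$
If, in addition, the system is affine along $\wx$ and controllable with exponent $1/2$,
then
$$
c\ep^{\gamma_0}\le\rho(\ep)\le C\ep^{\gamma_0}\ln(1/\ep).
$$
\end{theorem}

\begin{proof}
We use the following properties of globally subanalytic sets and functions, called
definable below; see~\cite{DM}.
\begin{itemize}
\item[(i)] Definability is preserved by first-order formulas, and a definable family of
nonempty sets has a definable selection.
\item[(ii)] In a definable family of subsets of $I$ the number of components is bounded.
In a definable family of real functions on $I$, each function is monotone between
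consecutive points of a finite set of bounded cardinality.
\item[(iii)] A positive definable function of $\ep$ is asymptotic to $c\ep^\gamma$ as
$\ep\to+0$, with $\gamma$ rational.
\end{itemize}

The functions $\wx$ and $P$ are piecewise analytic. After a change of $\wu$ on a null set,
the integrand in \eqref{F} is therefore a definable function of $t$, $\ep\in(0,1]$,
$\lambda$ and the values $b$, $S$. For $r\ge0$ let $\omega(t;\ep,\lambda,r)$ be its minimum
over the compact set $\{|b|\le r/\ep,\ |S|\le r/\ep^2\}$. Then $\omega$ is definable, and
$0\le\omega\le C$ because $b=0$, $S=0$ is allowed. Put
\begin{gather*}
T(\ep,\lambda,r)=\sup_{\tau>0}\,\tau\operatorname{mes}\{t\in I:\omega>\tau\},\\
\Theta(\ep)=\ep^2+\inf_{\lambda\in\Lambda,\ r\ge0}
\bigl(\ep|\lambda D|+r+T(\ep,\lambda,r)\bigr).
\end{gather*}
By (ii), the measure here is a sum of boundedly many lengths of intervals with definable
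end-points. So $T$ and $\Theta$ are definable, and $\Theta(\ep)\sim c\ep^{\gamma_k}$ with
$\gamma_k$ rational.

Given $(\lambda,b,S)$, take $r=\ep\|b\|_V+\ep^2\|S\|_V$. The integrand in \eqref{F} is then
at least $\omega$, and $\int_I\omega\,dt\ge T$. Hence
$\ep^2\le\Theta\le\ep^2+\Omega_k\le C\ep$. In particular, $\gamma_k\in[1,2]$.

Conversely, select definably the values $b$, $S$ at which the minimum $\omega$ is attained.
By (ii), as functions of $t$ they satisfy $\ep\|b\|_V+\ep^2\|S\|_V\le Cr$, with $C$
independent of $(\ep,\lambda,r)$. Also
$$
\int_I\omega\,dt=\int_0^C\operatorname{mes}\{\omega>\tau\}\,d\tau
\le C\ep^2+T\ln(C/\ep^2).
$$
Thus $\Omega_k\le C\Theta\ln(1/\ep)$. The last assertion follows from
Corollary~\ref{S1}(c).
\end{proof}

The first example shows that every rational $\gamma_0\in(1,2]$ occurs and that the
logarithm cannot be removed. The second shows that affinity cannot be dropped from
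Corollary~\ref{S1} or from the last assertion of Theorem~\ref{T4}. In both, $I=[0,1]$,
$(\wx,\wu)=(0,0)$, condition (Q) holds and $\Lambda_{\max}$ is a single point. In the terms
of \cite{AM}, the process is nonsingular and the order of abnormality is one. We write
$\asymp$ for equality of orders as $\ep\to0$.

\medskip

{\bf Example 1}. Let $U$ be the open unit disc, and let $i\ge0$ and $j\ge i+2$ be integers.
Consider the system
\begin{gather*}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=t^i(x_1u_2-x_2u_1)-t^j|u|^2,\\
g=(x(0),x(1))=0 .
\end{gather*}
It is affine along $\wx=0$. We claim that
\begin{equation}\label{ex1}
\rho(\ep)\asymp\begin{cases}
\ep^2,&j<2i+1,\\
\ep^2\ln(1/\ep),&j=2i+1,\\
\ep^{1+(i+1)/(j-i)},&j>2i+1 .
\end{cases}
\end{equation}
The first two cases occur for $(i,j)=(2,4)$ and $(1,3)$. In the third, the exponent takes
every rational value in $(1,2)$.

The adjoint functions are constant, and the only point of $\Lambda_{\max}$ has
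$p_\lambda=(0,0,2^{-1/2})$. Take
$h=(\sin(2\pi t/\tau),\,1-\cos(2\pi t/\tau),\,0)$ on $[0,\tau]$, $h=0$ afterwards, and
$v=(\dot h_1,\dot h_2)$. Then $Q_\lambda[q]=-c_1\tau^i+c_2\tau^{j-1}$ with $c_1,c_2>0$.
This is negative for small $\tau$, so (Q) holds.

This $\lambda$ with $b=0$, $S=0$ gives
$$
\Omega_0(\ep)\le F(\ep):=\int_0^1\sup_{0\le r<1}(\ep t^ir-t^jr^2)\,dt
\asymp\int_0^1\min(\ep t^i,\ep^2t^{2i-j})\,dt .
$$
The last integral has the order given in \eqref{ex1}. In particular, $F(\ep)=o(\ep)$.

Conversely, suppose that $\mathcal F_0(\ep;\lambda,b,S)\le F(\ep)$ and $\ep$ is small. By
Remark~\ref{R1}, $\|b\|\le1$ and the third component of $p_\lambda$ lies in $[1/2,1]$. For
$|u|=r>0$, bound the norm of the covector in \eqref{F} from below by its value on the unit
vector $e=(u_2,-u_1,0)^T/r$, and average over the circle $|u|=r$. The mean of
$\Delta\varphi\,e^T$ is antisymmetric, so $S$ drops out. The integrand in \eqref{F} is
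therefore at least $\frac12\ep t^ir-2t^jr^2$. Replacing $r$ by $r/4$, we get
$\Omega_0\ge F/8$. Now \eqref{ex1} follows from Corollary~\ref{S1}(c).

If we replace $u_1,u_2$ by $u_1^3,u_2^3$ and $U$ by $\{u_1^6+u_2^6<1\}$, then $\rho$ and
$\Omega_k$ do not change, but $Q_\lambda\equiv0$ and (Q) fails. The averaging argument also
gives $\Omega_1\ge cF$, because the extra coordinates of $w^1$ are $t^iu_2$ and $-t^iu_1$:
extend $e$ by $t^ie_2$ and $-t^ie_1$ in these coordinates, so that $|e|\le\sqrt2$ and the
mean of $w^1e^T$ is again antisymmetric. Hence Corollary~\ref{S2} detects the
controllability of the modified system when $j\ge2i+1$.

\medskip

{\bf Example 2}. Let $0<\nu<1/2$, $\beta=\nu^{1/3}$, $a=(5\beta-\beta^4)/3$ and
$U=(-1,1)^3$. Consider the polynomial system
\begin{gather*}
\dot x_1=-u_1^3,\qquad\dot x_2=u_3^3,\\
\dot x_3=3t^2u_1^4+a(t^2u_2^4-4tx_1u_2)+\beta(3u_3^4-u_3^5)-x_2^2,\\
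f=x_3(1)-x_3(0)\le0,\qquad g=x_1(1)-x_2(1)+x_2(0)=0 .
\end{gather*}
Here $\Lambda_{\max}=\{(1,0)\}$ and $p_\lambda=(0,0,-1)$. The pair $h=(0,1,0)$, $v=0$ gives
$Q_\lambda[q]=-2$, so (Q) holds. We claim that
\begin{equation}\label{ex2}
\rho(\ep)\asymp\ep^\gamma,\qquad\gamma=\frac{5-4\nu}{3-3\nu}.
\end{equation}
As $\nu$ varies, $\gamma$ runs through the whole interval $(5/3,2)$.

All cube roots below are real. Put $k=(5-4\nu)/3>1$, so that $\gamma=k/(1-\nu)$. Along a
process, for $t>0$, define
$$
s=(x_1/t)^{1/3},\quad V=3\beta t^{5/3}x_1^{4/3},\quad
E=t^2(3u_1^4-4\beta su_1^3+\beta^4s^4)\ge0 .
$$
We have $\dot V=t^2(5\beta s^4-4\beta su_1^3)$ and $t^2u_2^4-4tx_1u_2\ge-3t^2s^4$. Hence
\begin{equation}\label{cal}
3t^2u_1^4+a(t^2u_2^4-4tx_1u_2)\ge E-\dot V,
\end{equation}
with equality for $u_2=s$. Note also that $3u_3^4-u_3^5=\psi(u_3^3)$, where the function
$\psi(v)=3v^{4/3}-v^{5/3}$ is convex on $(-1,1)$.

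\emph{Upper bound.} Suppose that $\|x\|\le\ep$, $g=0$ and $f\le-r<-\ep^2$. Put
$\delta=x_1(1)=\int_0^1u_3^3\,dt$. By \eqref{cal} and Jensen's inequality,
$$
-r\ge\int_0^1E\,dt-3\beta\delta^{4/3}+\beta\psi(\delta)-\ep^2
=\int_0^1E\,dt-\beta\delta^{5/3}-\ep^2 .
$$
Thus
\begin{equation}\label{ub}
0<\delta\le\ep,\qquad\int_0^1E\,dt\le\beta\delta^{5/3},\qquad
r\le\beta\delta^{5/3}+\ep^2 .
\end{equation}

Let $X=t^\nu x_1$ and $\tau=(\delta/2\ep)^{1/\nu}$. Since $X(\tau)\le\delta/2$ and
$X(1)=\delta$, there is a last point $t'\in[\tau,1)$ with $X(t')=\delta/2$. On $[t',1]$
write $u_1=\beta s\theta$. Then
$$
\frac{\dot X}X=\frac{\nu(1-\theta^3)}t,\qquad
E=\beta^4t^{k-1}X^{4/3}(3\theta^4-4\theta^3+1).
$$
For $0\le\eta\le1$ and all real $\theta$, minimization in $\theta$ gives
$$
3\theta^4-4\theta^3+1-\eta(1-\theta^3)\ge1-\eta-(1-\eta/4)^4\ge-\tfrac38\eta^2 .
$$
Using this with $\eta=(\tau/t)^k$, we obtain
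$$
\int_{t'}^1t^{k-1}(3\theta^4-4\theta^3+1)\,dt
\ge\tau^k\Bigl(\frac{\ln2}\nu-\frac3{8k}\Bigr)\ge\tau^k .
$$
Therefore $\int_0^1E\,dt\ge c\,\delta^{4/3}(\delta/\ep)^{k/\nu}$. Since
$k/\nu-1/3=5(1-\nu)/(3\nu)$, comparison with \eqref{ub} gives $\delta^{5/3}\le C\ep^\gamma$.
Hence $r\le C\ep^\gamma$.

\emph{Lower bound.} Now define $\delta$ by $\delta^{5/3}=\ep^\gamma/6$, and put
$\tau=(\delta/\ep)^{1/\nu}$. Then
$$
\delta=o(\ep),\qquad\tau\asymp\ep^{1/(5-5\nu)},\qquad
\tau^k=6^{-(1-\nu)/\nu}\delta^{1/3}\le\delta^{1/3}/6 .
$$
Given $|y_2|\le\delta^{5/3}$, take $x_1=\min(\ep,\delta t^{-\nu})$ and $x_2(0)=x_3(0)=0$.
Use $u_1=u_2=0$ on $[0,\tau]$, $u_1=\beta s$ and $u_2=s$ on $[\tau,1]$, and
$u_3^3=\delta-y_2$ throughout. On $[\tau,1]$ we have $0<s^3\le\ep/\tau\to0$, so for small
$\ep$ this is a process. It satisfies $g=0$. On $[\tau,1]$ equality holds in \eqref{cal},
$E=0$ and $V=3\beta\delta^{4/3}t^k$. Consequently $x_2=O(\delta)$ and
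$x_3=O(\delta^{4/3})$, so that $\|x\|\le2\ep$, and
$$
f\le3\beta\delta^{4/3}(\tau^k-1)+\beta\psi(\delta-y_2)
\le-\tfrac12\beta\delta^{5/3}+O(\delta^2).
$$
Hence $\rho(2\ep)\ge\beta\delta^{5/3}/3$ for small $\ep$, which proves \eqref{ex2}.

When $\gamma$ is irrational, Theorems~\ref{T3} and~\ref{T4} give
$\gamma_0<\gamma<\gamma_1$. So for this system neither bound in \eqref{main} has the exact
order, and the best H\"older exponent $1/\gamma$ is irrational.

\end{document}
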